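# Three hidden layers are not size-optimal for neural networks with linear threshold activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalife, Cheng and Basu proved that two hidden layers of linear threshold neurons represent every piecewise constant function. They conjectured that, in each fixed dimension, three hidden layers achieve the smallest size over all depths up to a constant factor. We disprove this conjecture. In every sufficiently large fixed dimension there are $\{0,1\}$-valued functions, computed by $s$ neurons in four hidden layers, that require $s\exp(c\sqrt{\log s})$ neurons in three hidden layers. This holds for arbitrary real weights, even if errors on a null set are allowed. The same construction disproves their second conjecture, on shortcut networks for continuous piecewise linear functions. We also give a nearly quadratic gap between two and three hidden layers in fixed dimension.

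## 1. Introduction

Once we know which functions a family of neural networks can represent, we can ask how the required number of neurons depends on the depth. For the threshold activation $x\mapsto \mathbf 1[x>0]$, representability was settled by Khalife, Cheng and Basu [8]. Their main theorem says that two hidden layers represent every piecewise constant function, with at most three neurons per polyhedron of a compatible polyhedral complex. Further layers therefore add no new functions, but they may save neurons. The authors of [8] conjectured that in fixed dimension the savings stop at three hidden layers, up to a constant factor.

The representability theorem has since been extended to piecewise polynomials [5, 6]. The effect of depth in threshold networks has been studied for memorization [11] and approximation [9], and an exponential depth hierarchy is known for ReLU networks [13]. We know of no earlier work that decides the conjectures of [8]. We show that both are false.

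The closest earlier lower bounds are those of Kane and Williams [7]. They prove superlinear gate bounds for Boolean threshold circuits of depth two, and of depth three with a majority gate on top. Following Andreev [1], they hide a hard table in the target function, restrict the inputs so that most gates of one layer become constant, and then count. We take this outline from them.

Their restriction applies the Littlewood–Offord inequality to many independent input bits. That step is unavailable in fixed dimension, for two reasons. The competing network chooses its own first layer, and in $\mathbb R^n$ at most $n$ first-layer outputs can vary independently.

To handle the first difficulty, we let the input be a tuple of polynomials of bounded degree. Near a suitable subspace, the only first-layer neurons that matter test the value of the input at a single point. To handle the second, we prove an anti-concentration inequality for a window sliding over the values of a random polynomial. Its proof looks at only 17 values at a time, but gains a constant factor at each of an unbounded number of scales.

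## 2. Formal statement of results

### 2.1. Definitions and notations

We use the model of [8]. In a *linear threshold neural network* (NN), each hidden neuron outputs $\mathbf 1[\lambda>0]$. Here $\lambda$, the *preactivation*, is a real affine function of the preceding layer, or of the input for a first-layer neuron. The output of the network is an affine function of the last hidden layer. The *size* is the number of hidden neurons.

A *shortcut linear threshold NN* has hidden layers of the same kind. Its output is $\sum_k A_k(x)\,o_k(x)$, where the $o_k$ are the outputs of the last hidden layer and the $A_k$ are affine functions of the input $x$.

The classes of piecewise constant and of continuous piecewise linear functions on $\mathbb R^n$ are $\mathrm{PWC}_n$ and $\mathrm{CPWL}_n$. We write:

- $\mathrm{size}_k(f)$ for the least size of a linear threshold NN with $k$ hidden layers that computes $f$;
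- $\mathrm{size}^\mu_k(f)$ for the same quantity when equality is required only almost everywhere;
- $\mathrm{size}^{\rm SLT}_k(f)$ for the least size of a shortcut NN with $k$ hidden layers that computes $f$.

Finally, $[L]=\{1,\dots,L\}$, and logarithms are natural.

### 2.2. Our contributions

#### 2.2.1. Results for linear threshold NNs

Conjecture 1 of [8] asserts that for each $n$ there is a constant $C(n)$ with $\mathrm{size}^\mu_3(f)\le C(n)\min_k \mathrm{size}^\mu_k(f)$ for all $f\in\mathrm{PWC}_n$. Our main theorem refutes it.

**Theorem 1.** *There are absolute constants $n_0$ and $c>0$ such that, for every $n\ge n_0$ and every sufficiently large $s$, some $\{0,1\}$-valued $f\in \mathrm{PWC}_n$ satisfies*
$$\mathrm{size}_4(f)\le s\qquad\text{and}\qquad \mathrm{size}^\mu_3(f)\ge s\exp\big(c\sqrt{\log s}\big).$$

One level lower, the gap is larger and much easier to prove. It transfers a classical Boolean counting argument to fixed dimension.

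**Theorem 2.** *Let $n\ge 8$ be a multiple of $4$. There is $c_n>0$ such that, for every sufficiently large $s$, some $\{0,1\}$-valued $f\in\mathrm{PWC}_n$ satisfies*
$$\mathrm{size}_3(f)\le s\qquad\text{and}\qquad \mathrm{size}_2^\mu(f)\ge c_n\,s^{2-4/n}/\log s .$$

So the hierarchy of [8, Theorem 1], which collapses at two hidden layers, is strict up to four hidden layers once size is measured up to constant factors.

#### 2.2.2. Shortcut linear threshold NNs

Conjecture 2 of [8] asserts that $\mathrm{size}^{\rm SLT}_3(F)\le C(n)\min_k\mathrm{size}^{\rm SLT}_k(F)$ for all $F\in\mathrm{CPWL}_n$. It fails too.

**Theorem 3.** *With the constants of Theorem 1, for every $n\ge n_0$ and every sufficiently large $s$, some $F\in\mathrm{CPWL}_n$ satisfies*
$$\mathrm{size}^{\rm SLT}_5(F)\le s\qquad\text{and}\qquad\mathrm{size}^{\rm SLT}_3(F)\ge s\exp\big(c\sqrt{\log s}\big).$$

Section 3 develops the counting and probabilistic tools. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 discusses what remains open.

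## 3. Preliminary results

### 3.1. Tables

A *table* is a map $g:[L]^t\to\{0,1\}$ with $t$ even. Put $N=L^t$. The first lemma is the classical row-and-column lookup for threshold circuits; see [10, 14].

**Lemma 1.** *Let $D_{i,e}$, for $i\in[t]$ and $e\in[L]$, be affine functions of the outputs of a hidden layer. Suppose that on every input they take values in $\{-1,0,1\}$, and that for each $i$ at most one of them equals $1$. Then one can append two layers, with $3\sqrt N$ neurons in total, such that the outputs of the last layer sum to $g(d)$ if $D_{i,d_i}=1$ for all $i$, and to $0$ if there is no such $d$.*

*Proof.* For $\alpha,\beta\in[L]^{t/2}$, let the neuron $\mathrm{row}_\alpha$ test that $D_{i,\alpha_i}=1$ for all $i\le t/2$, and let $\mathrm{col}_\beta$ test that $D_{t/2+i,\beta_i}=1$ for all $i\le t/2$. At most one neuron of each kind fires. The next layer consists of the neurons $\mathbf 1[\mathrm{row}_\alpha+\sum_\beta g(\alpha,\beta)\,\mathrm{col}_\beta>3/2]$. ∎

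**Definition.** A network *encodes* $g$ at points $(\omega_d)_{d\in[L]^t}$ if

- the output of each first-layer neuron at $\omega_d$ depends on at most one coordinate of $d$, and
- some affine function of the last hidden layer vanishes at $\omega_d$ exactly when $g(d)=0$.

**Lemma 2.** *Consider all networks of size at most $s$ and all choices of points.*

1. *With two hidden layers, at most $(N+1)^{s(tL+1)+2(s+1)}$ tables are encoded.*
2. *With three hidden layers, and at most $s'$ second-layer neurons that are nonconstant on the points, at most $(N+1)^{s'(tL+1)+s(s'+1)+2(s+1)}$ tables are encoded.*

*Proof.* By the Sauer–Shelah lemma, halfspaces cut at most $(N+1)^{k+1}$ subsets from $N$ points of $\mathbb R^k$. Apply this layer by layer. As a function of $d$, a second-layer neuron is a threshold function of the $tL$ indicators $\mathbf 1[d_i=e]$. In part 2, a third-layer neuron is a threshold function of at most $s'$ second-layer outputs. In both parts, $g$ is the disjunction of two threshold functions of the last hidden layer. ∎

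### 3.2. A random polynomial

Let $L$ be a sufficiently large integer, and put
$$r=360000,\quad R=L^{20000},\quad \Gamma=R^{17/2},\quad q=L^{10},\quad \Lambda=L^4/R,\quad \delta=e^{-\sqrt{\log L}/1000}.$$
Note that $L^r=R\Gamma^2$. Until the proof of Theorem 2, all implied constants are absolute.

Call $a\in\mathbb R^r$ *tame* if each coordinate has absolute value at most $q$ and is a fraction with denominator at most $q$. Let $\mathbb D$ be the open unit disc in $\mathbb C$. Define
$$Z(a)=\Gamma\sum_{|\alpha|\le16}Z_\alpha\,(a/L)^\alpha\qquad(a\in\mathbb R^r),$$
where the $Z_\alpha$ are independent standard complex Gaussians.

**Lemma 3.**

1. *For every $a$, we have $\Pr[Z(a)\in\mathbb D]\le\Gamma^{-2}/(1+|a/L|^2)$.*
2. *Let $a^1,\dots,a^k$ be distinct tame points, with $k\le17$. On $\mathbb D^k$, the joint density of the $Z(a^i)$ is $O(L^{17280}\Gamma^{-2k})$, and it varies by $O(L^{17280}\Gamma^{-2k-2})$.*
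3. *There is an absolute constant $c_1>0$ such that, with probability at least $c_1$, at least $c_1R$ points $a\in[L]^r$ satisfy $Z(a)\in\mathbb D$.*

*Proof.* Let $X$ be the matrix with rows $((a^i/L)^\alpha)_{|\alpha|\le 16}$, and let $B=XX^\top$. When $B$ is invertible, the joint density is
$$\pi^{-k}\Gamma^{-2k}(\det B)^{-1}\exp(-\Gamma^{-2}z^*B^{-1}z).$$
The case $k=1$ gives part 1.

Two distinct tame points differ by at least $q^{-2}$ in some coordinate. Hence some affine function of $a/L$, with coefficients of absolute sum at most $2q^3$, equals $1$ at one of them and $0$ at the other. Products of at most 16 such functions give a right inverse of $X$ whose columns have norm at most $(2q^3)^{16}$. Thus $\|B^{-1}\|=O(L^{960})$. Part 2 follows from $(\det B)^{-1}\le\|B^{-1}\|^k$ and $18\cdot960=17280$.

For a single $a\in[L]^r$ we have $1\le B=O(1)$, so the count in part 3 has mean $\Theta(R)$. For two points $a\ne a'$, the Cauchy–Binet formula gives $\det B\ge|a-a'|^2/L^2$. Since $\sum_{a'\ne a}|a-a'|^{-2}=O(L^{r-2})$ on the grid, the count has second moment $O(R^2)$. The Paley–Zygmund inequality finishes the proof. ∎

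For the rest of this section, fix a set $A$ of tame points with $|A|\le L^{r+5}=L^5R\Gamma^2$. Put
$$S=\{a\in A: Z(a)\in\mathbb D\},\qquad \xi_a=|Z(a)|^2\in\mathbb R/\mathbb Z,\qquad\zeta_a=Z(a)/|Z(a)|\quad(a\in S).$$
In the *resampled model*, we keep $S$ and replace the values $Z(a)$, $a\in S$, by independent uniform points of $\mathbb D$. Given $S$, all the $\xi_a$ and $\zeta_a$ are then independent and uniform.

A *local sum* is a sum $\sum_{a\in S}\varphi_a(\xi_a,\zeta_a)$, where the $\varphi_a$ are nonrandom measurable functions, bounded by $1$ in absolute value, that vanish for $\xi\notin[0,2\Lambda]$. A *local statistic* $T$ is a polynomial of degree at most $8$ in local sums, with coefficients of absolute sum at most $100$. We write:

- $T(\tau)$ for its value after every $\xi_a$ is replaced by $\xi_a-\tau$;
- $\langle T\rangle=\int_0^1T(\tau)\,d\tau$;
- $\overline T$ for its expectation, given $S$, in the resampled model.

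The next lemma says that averaging over $\tau$ imitates resampling. It is a variance estimate of the kind used for pair correlations in [12]. We use the Efron–Stein inequality [4] in this form: if $W$ is a function of independent variables and $W^{(a)}$ does not depend on the $a$-th variable, then $\operatorname{Var}W\le\sum_a\mathbb E(W-W^{(a)})^2$.

**Lemma 4.** *For every local statistic $T$ and every $b\in A$,*
$$\mathbb E\big[\mathbf 1[b\in S]\,(\langle T\rangle-\overline T)^2\big]=O\big(L^{18000}/(R\Gamma^2)\big).$$

*Proof.* Expand the quantity inside the expectation. It is a sum over sets of $k\le17$ points of $A$ that contain $b$. Each term is a function of the $k$ values of $Z$ at those points, is bounded by $O(1)$, and vanishes outside $\mathbb D^k$. Resampling replaces the joint density on $\mathbb D^k$ by its average. By Lemma 3, this changes the expectation by at most
$$\sum_{k\le17}O\big(|A|^{k-1}L^{17280}\Gamma^{-2k-2}\big)=O\big(L^{17360}R^{16}\Gamma^{-4}\big)=O\big(L^{17360}/(R\Gamma^2)\big).$$

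We may therefore work in the resampled model, where $\overline T=\mathbb E[\langle T\rangle\mid S]$. Let $n_a$ count the other points $a'\in S$ with $\xi_{a'}$ within $2\Lambda$ of $\xi_a$. Deleting $a$ changes $T(\tau)$ only on a set of measure $2\Lambda$, and there by $O((1+n_a)^7)$. Since $n_a$ is binomial with mean at most $4\Lambda|S|$, Efron–Stein gives
$$\operatorname{Var}(\langle T\rangle\mid S)=O\big(|S|\Lambda^2(1+\Lambda|S|)^{14}\big)=O\big(\Lambda(1+\Lambda|S|)^{15}\big).$$
Expand the powers of $|S|$, and use Lemma 3 together with $\Lambda|A|\Gamma^{-2}\le L^9$. This gives
$$\mathbb E\big[\mathbf 1[b\in S](1+\Lambda|S|)^{15}\big]=O(L^{17280+135}\,\Gamma^{-2}).$$
Multiplying by $\Lambda=L^4/R$ proves the lemma. ∎

### 3.3. Anti-concentration in a sliding window

For each $a\in A$, fix a nonrandom bounded measurable real function $w_a$ on the unit circle. For $\tau\in\mathbb R/\mathbb Z$ and $v>0$, define
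$$\Phi(\tau)=\sum_{a\in S}w_a(\zeta_a)\,\mathbf 1[\xi_a-\tau\in(0,\Lambda)],\qquad G(v)=\sum_{a\in S}\mathbb E_\zeta\min\{1,w_a(\zeta)^2/v^2\},$$
where $\zeta$ is uniform on the circle. The function $G$ is continuous, nonincreasing and tends to $0$, while $v^2G(v)$ is nondecreasing.

**Proposition 1.** *With probability $1-O(1/L)$ over $Z$, the following holds. For every $v>0$ with $G(v)\ge R/L^2$ and every $\theta\in\mathbb R$, the set $\{\tau:|\Phi(\tau)-\theta|\le v/20\}$ has measure at most $\delta$.*

*Proof.* Put $K=\lfloor e^{\sqrt{\log L}}\rfloor$ and $J=\lfloor\frac13\sqrt{\log L}\rfloor$. For $0\le j\le J$, let
$$\gamma_j=RL^{-2}K^{-3j},\qquad h_j=1/(20\gamma_j).$$
Then $\gamma_j\ge R/L^3$ and $2Kh_j\le\Lambda$.

*Step 1: polynomial tests for increments.* Given $v>0$ and $0\le\alpha\le\beta\le\Lambda$, let $\chi=\mathbf 1_{(\Lambda+\alpha,\Lambda+\beta)}-\mathbf 1_{(\alpha,\beta)}$. Define local sums $Y=\sum_{a\in S} Y_a$ and $H=\sum_{a\in S} H_a$ by
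$$Y_a=\frac{w_a(\zeta_a)}{v}\,\mathbf 1[|w_a(\zeta_a)|\le v]\,\chi(\xi_a),\qquad H_a=\mathbf 1[|w_a(\zeta_a)|>v]\,|\chi(\xi_a)|.$$
For almost every $\tau$, the increment $\Delta=\Phi(\tau+\beta)-\Phi(\tau+\alpha)$ equals $vY(\tau)$ plus $H(\tau)$ terms, each of absolute value greater than $v$. In the spirit of the fourth moment method [3], put
$$\Psi=Y^2-\tfrac14Y^4-\tfrac1{100}+H(2-H)-5HY^2 .$$
At such $\tau$,
$$\Psi\le\mathbf 1[|\Delta|>v/10],\qquad \mathbf 1[|\Delta|>v/40]\le1600\,(H+Y^2).\tag{1}$$
The second inequality is immediate. The first has three cases.

- If $H=0$, then $\Psi\le1$, and $\Psi>0$ forces $|Y|>1/10$.
- If $H=1$, then $\Psi\le1-4Y^2$, so $\Psi>0$ forces $|Y|<1/2$ and hence $|\Delta|>v/2$.
- If $H\ge2$, then $\Psi<0$.

For a step length $h\in\{h_0,\dots,h_J\}$, define three local statistics, with subscripts indicating $[\alpha,\beta]$:
$$T_1=\frac1K\sum_{i=0}^{K-1}\Psi_{[2ih,(2i+1)h]},\qquad T_2=T_1^2,\qquad T_3=\frac1{2K}\sum_{i=0}^{2K-1}(H+Y^2)_{[0,ih]}.$$

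*Step 2: the resampled model.* In this step all expectations are taken in the resampled model, given $S$. Put $\kappa_1=\mathbb EY^2$ and $\kappa_2=\mathbb EH$. Then $\kappa:=\kappa_1+\kappa_2=2(\beta-\alpha)G(v)$, so
$$\overline{T_3}\le4KhG(v).\tag{2}$$
The pairs $(Y_a,H_a)$ are independent, each $Y_a$ is symmetric, and $Y_aH_a=0$. Therefore
$$\mathbb EY^4\le\kappa_1+3\kappa_1^2,\qquad \mathbb E[H(H-1)]\le\kappa_2^2,\qquad \mathbb E[HY^2]\le\kappa_1\kappa_2 ,$$
and hence $\mathbb E\Psi\ge\frac34\kappa-\frac52\kappa^2-\frac1{100}$. We claim that
$$\tfrac1{20}\le2hG(v)\le\tfrac1{10}\quad\Longrightarrow\quad\tfrac1{50}\le\overline{T_1}\le1\ \text{ and }\ \overline{T_2}-\overline{T_1}^{\,2}=O(1/K).\tag{3}$$
The bounds on $\overline{T_1}$ follow from the estimate for $\mathbb E\Psi$ and from $\Psi\le1$.

For the variance, the $K$ functions $\chi$ in $T_1$ have disjoint supports. So deleting $a$ changes at most one summand $\Psi$, and changes it by
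$$O\big((|Y_a|+H_a)\,(1+|Y-Y_a|+H-H_a)^3\big).$$
For each summand, these two factors are independent. The second has second moment $O(1)$, because the terms of $Y$ and $H$ are bounded by $1$, those of $Y$ are centered, and $\kappa\le1$. The second moments of the first factor sum over $a$ to $\kappa$. Efron–Stein gives $\operatorname{Var}(KT_1)=O(K)$, which proves (3).

*Step 3: choosing truncation levels.* Call $v>0$ *good* if $|\langle T\rangle-\overline T|\le1/L$ for $T_1,T_2,T_3$ and all $J+1$ step lengths, and *bad* otherwise. For $b\in A$, let $\rho_b$ be the nonrandom measure on $(0,\infty)$, of mass at most $1$, with
$$\rho_b((v,\infty))=\mathbb E_\zeta\min\{1,w_b(\zeta)^2/v^2\}.$$
The measure $\rho=\sum_{b\in S}\rho_b$ has tail function $G$. By Lemma 4,
$$\mathbb E\,\rho(\text{bad})=\sum_{b\in A}\int\Pr[b\in S,\ v\text{ bad}]\,d\rho_b(v)=O\Big(|A|\,JL^2\,\frac{L^{18000}}{R\Gamma^2}\Big)=O(L^{18008}).$$
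So $\rho(\text{bad})<R/(2L^3)$ with probability $1-O(1/L)$. Fix such a $Z$, and let $v$ and $\theta$ be as in the statement.

The set $\{v':\gamma_j/2<G(v')<\gamma_j\}$ has $\rho$-measure $\gamma_j/2\ge R/(2L^3)$, so it contains a good value $v_j$. We have $v_0>v$. Also $v_{j+1}\ge2v_j$, because $(v_{j+1}/v_j)^2\ge G(v_j)/G(v_{j+1})\ge K^3/2$.

*Step 4: a gain at each scale.* Fix $j<J$. With parameters $(h_j,v_j)$, goodness and (3) give
$$\int_0^1(T_1(\tau)-\overline{T_1})^2\,d\tau\le\overline{T_2}-\overline{T_1}^{\,2}+3/L=O(1/K).$$
With parameters $(h_j,v_{j+1})$, goodness and (2) give $2K\langle T_3\rangle=O(1/K)$. By (1), all $\tau$ outside a set of measure $O(1/K)$ therefore have two properties:

- (a) $|\Phi(\tau+(2i+1)h_j)-\Phi(\tau+2ih_j)|>v_j/10$ for at least $K/100$ values $0\le i<K$;
- (b) $|\Phi(\tau+ih_j)-\Phi(\tau)|\le v_{j+1}/40$ for all $0\le i<2K$.

For such $\tau$, consider the fraction of indices $0\le i<2K$ with $|\Phi(\tau+ih_j)-\theta|\le v_j/20$. By (a), it is at most $199/200$. By (b), it is zero unless $|\Phi(\tau)-\theta|\le v_{j+1}/20$.

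Let $\mu_j$ be the measure of $\{\tau:|\Phi(\tau)-\theta|\le v_j/20\}$. Integrating this fraction over $\mathbb R/\mathbb Z$ gives
$$\mu_j\le\tfrac{199}{200}\mu_{j+1}+O(1/K).$$
Hence $\mu_0\le(199/200)^J+O(1/K)\le\delta$. Since $v<v_0$, the proposition follows. ∎

## 4. Main proofs (linear threshold NNs)

### Proof of Theorem 1

Keep the parameters of Section 3.2, and put
$$t=4r+16,\qquad M=L^{r+5},\qquad m=L^{2r+8}=\sqrt N .$$
An input is a tuple $(z,x_1,\dots,x_t)$, where $z\in\mathbb R$ and each $x_i$ is a polynomial of degree at most $82$, with complex coefficients, in the variables $(a,y)\in\mathbb R^r\times\mathbb R$. The inputs form a real vector space of dimension
$$n_0=1+2t\binom{r+83}{82},$$
which does not depend on $L$. We write $\langle\cdot,\cdot\rangle$ for the real inner product on $\mathbb C=\mathbb R^2$.

Enumerate the grid $U=[L]^r\times[(rL+1)M]$ as $u_1,\dots,u_{|U|}$, and note that $L^2|U|=O(m)$. Let $\Omega_1,\dots,\Omega_L\subset\mathbb C$ be disjoint open sectors of angle $2\pi/L$ with apex $0$. For a table $g$, define
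$$P_{j,d}=\{(z,x): j<z<j+1,\ x_i(u_j)\in\Omega_{d_i}\text{ for all }i\},\qquad f_g=\sum_{j,d}g(d)\,\mathbf 1_{P_{j,d}}.$$
The $P_{j,d}$ are disjoint open polyhedra. In words, $z$ selects a grid point, and the directions of the $t$ values at that point select an entry of the table.

**Lemma 5.** *For every table $g$, we have $\mathrm{size}_4(f_g)=O(m)$.*

*Proof.* For each $(j,i,e)$, the condition that $j<z<j+1$ and $x_i(u_j)\in\Omega_e$ is a conjunction of four strict linear inequalities. Two layers with $O(L|U|)$ neurons compute all these conditions. Let $D_{i,e}$ be the sum of the corresponding outputs over $j$, and apply Lemma 1. ∎

We turn to the lower bound. For $p=(p_0,\dots,p_r)$, put $\ell_p=y-p_0-\sum_{k\ge1} p_ka_k$. Let $E_p$ be the subspace of inputs in which every $x_i$ is divisible by $\ell_p$. Write $x_i^{\rm top}$ for the homogeneous part of $x_i$ of degree $82$.

**Lemma 6.** *Let $\lambda$ be a nonconstant affine function that vanishes on $E_p$ for more than $M^{r-1}$ values $p\in[M]^{r+1}$. Then, for some nonzero $c\in\mathbb C^t$, it has one of two forms:*

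- *type I: $\lambda=\sum_i\langle c_i,x_i(u)\rangle$ for some $u\in\mathbb R^{r+1}$;*
- *type II: $\lambda=\sum_i\langle c_i,x_i^{\rm top}(u)\rangle$ for some nonzero $u\in\mathbb R^{r+1}$.*

*Proof.* Since $\lambda$ vanishes on some $E_p$, it is linear and does not involve $z$. Homogenize, and regard $x$ as a $2t$-tuple of real forms of degree $82$ in $r+2$ variables. Let $W$ be the space of linear forms $\ell$ such that $\lambda(\ell x')=0$ for every tuple $x'$ of forms of degree $81$. As $\lambda\neq0$, we have $\dim W\le r+1$.

The affine space $\{p\in\mathbb R^{r+1}:\ell_p\in W\}$ contains more than $M^{r-1}$ points of $[M]^{r+1}$, so its dimension is at least $r$. Every $\ell_p$ has coefficient $1$ at $y$, so $\dim W=r+1$. Thus $W$ consists of the linear forms that vanish at one projective point.

The products $\ell x'$ with $\ell\in W$ span all tuples that vanish at this point. Hence $\lambda$ factors through evaluation there. A finite point gives type I, and a point at infinity gives type II. ∎

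The next proposition takes the place of the Boolean random restriction.

**Proposition 2.** *Consider a network on $\mathbb R^{n_0}$ with at least two hidden layers and size $s\le Lm$. There are an index $j$ and points $\omega_d\in P_{j,d}$, for $d\in[L]^t$, such that:*

1. *all first-layer outputs are constant in a neighborhood of each $\omega_d$;*
2. *the output of each first-layer neuron at $\omega_d$ depends on at most one coordinate of $d$;*
3. *at most $2\delta s$ second-layer neurons are nonconstant on $\{\omega_d\}$.*

*Proof. Step 1: choosing the subspace.* Pick $p\in[M]^{r+1}$ uniformly. Call a first-layer neuron *active* if its preactivation is nonconstant and vanishes on $E_p$. By Lemma 6, the expected number of active neurons of neither type is at most $s/M^2\le1/L$.

A type I neuron with $u=(a,y)$ is active exactly when $\ell_p(u)=0$, which has probability at most $1/M$. Suppose some coordinate $a_k$ is not a fraction with denominator at most $q$. Fix all entries of $p$ except $p_0$ and $p_k$. Any two solutions of $\ell_p(u)=0$ then differ by more than $q$ in $p_k$, so the probability is at most $2/(Mq)$.

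Since $s/M\le L^{r+4}$, Markov's inequality lets us fix $p$ such that:

- every active neuron has type I or II;
- at most $4L^{r+4}$ active neurons have type I;
- at most $8L^{r+4}/q$ of these have a coordinate $a_k$ as above.

For an active type I neuron, $a$ determines $y$, and we call $a$ its *site*. For an active type II neuron we have $y=\sum_{k\ge1} p_ka_k$, so $a\ne0$. The *block* of an active neuron is the least $i$ with $c_i\ne0$.

Let $A$ consist of $[L]^r$ and all tame sites, so that $|A|\le L^{r+5}$. Call the other sites *wild*. For a second-layer neuron $\nu$, a block $i$ and a point $a\in A$, define
$$w^{\nu,i}_a(\zeta)=-\sum(\text{weight of the connection to }\nu)\cdot\operatorname{sgn}\langle c_i,\zeta\rangle ,$$
where the sum runs over the active neurons with site $a$ and block $i$. These functions define $\Phi^{\nu,i}$ and $G^{\nu,i}$ as in Section 3.3.

*Step 2: choosing the polynomial.* Draw $Z$. Call $\nu$ *regular* if the conclusion of Proposition 1 holds for $\Phi^{\nu,1},\dots,\Phi^{\nu,t}$. The expected number of irregular neurons is $O(s/L)$. By part 1 of Lemma 3, the expected number of wild sites with $Z(a)\in\mathbb D$ is at most
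$$\Gamma^{-2}\big(8L^{r+4}/q+4L^{r+6}/q^2\big)=O(R/L^6).$$
By Markov's inequality and part 3 of Lemma 3, we can fix $Z$ such that:

- $S_0=S\cap[L]^r$ has at least $c_1R$ elements;
- $O(s/L)$ second-layer neurons are irregular;
- $O(R/L^6)$ wild sites have $Z(a)\in\mathbb D$.

We also impose two conditions that hold almost surely. For an active neuron of block $i$, we require $\langle c_i,Z(a)\rangle\ne0$ in type I and $\langle c_i,Z^{\rm top}(a)\rangle\ne0$ in type II. Here $Z^{\rm top}$ is the homogeneous part of $Z$ of degree $16$.

*Step 3: choosing the points.* For each $b\in S_0$, let $j(b)$ be the index of the point $(b,\,p_0+\sum_{k\ge1} p_kb_k)\in U$. Fix $\omega^b\in E_p$ with $j(b)<z<j(b)+1$ at which every inactive nonconstant first-layer preactivation is nonzero. This excludes only finitely many proper affine subspaces of $E_p$.

Now choose, independently and uniformly, a point $b\in S_0$, numbers $\tau_1,\dots,\tau_t\in[0,1)$, and unit vectors $\eta_e\in\Omega_e$ for $e\in[L]$. Define
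$$Q_{i,e}(a)=|a-b|^2\,\big(|Z(a)|^2-\tau_i\big)\big(|Z(a)|^2-\tau_i-\Lambda\big)\,Z(a)+\varepsilon'\eta_e ,$$
$$\omega_d=\omega^b+\big(0,\ \varepsilon Q_{1,d_1},\ \varepsilon^2Q_{2,d_2},\ \dots,\ \varepsilon^tQ_{t,d_t}\big).$$
Each $Q_{i,e}$ has degree at most $82$. At $u_{j(b)}$, the $i$-th polynomial of $\omega_d$ takes the value $\varepsilon^i\varepsilon'\eta_{d_i}$. So $\omega_d\in P_{j(b),d}$ for all $\varepsilon,\varepsilon'>0$.

Take $\varepsilon'$ sufficiently small, and then $\varepsilon$ sufficiently small. An active preactivation vanishes at $\omega^b$, so the contribution of its block determines its sign at $\omega_d$. Almost surely, every nonconstant first-layer preactivation is then nonzero at every $\omega_d$, with the following sign.

| Neuron | Sign at $\omega_d$ |
|---|---|
| inactive | its sign at $\omega^b$ |
| active of type II, block $i$ | $\operatorname{sgn}\langle c_i,Z^{\rm top}(a)\rangle$ |
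| site $a\neq b$, block $i$ | $\operatorname{sgn}\langle c_i,Z(a)\rangle$, reversed if $\lvert Z(a)\rvert^2\in(\tau_i,\tau_i+\Lambda)$ |
| site $b$, block $i$ | $\operatorname{sgn}\langle c_i,\eta_{d_i}\rangle$ |

This proves parts 1 and 2.

*Step 4: the second layer.* With probability $1-O(L^{-2})$, each interval $(\tau_i,\tau_i+\Lambda)$ lies in $(0,1)$ and contains neither $|Z(b)|^2$ nor $|Z(a)|^2$ for any wild site $a$. In that case the preactivation of $\nu$ at $\omega_d$ equals
$$\theta^\nu(b)+\sum_{i=1}^t\Phi^{\nu,i}(\tau_i)-\frac12\sum_{i=1}^tw_b^{\nu,i}(\eta_{d_i}),\tag{4}$$
where $\theta^\nu(b)$ does not depend on $d$, the $\tau_i$ or the $\eta_e$.

Fix a regular $\nu$. Extend each $G^{\nu,i}$ continuously to $0$, and let $v\ge0$ be the least number with $\max_iG^{\nu,i}(v)\le R/L^2$. Then
$$\Pr\Big[\,|w_b^{\nu,i}(\eta_e)|>\frac v{20t}\text{ for some }i,e\Big]\le\frac{L}{|S_0|}\sum_{i=1}^t(20t)^2\,G^{\nu,i}(v)=O(1/L).$$
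This includes the case $v=0$, since $G^{\nu,i}(0)=\sum_{a\in S}\Pr_\zeta[w_a^{\nu,i}(\zeta)\ne0]$. Outside this event, the last term of (4) has absolute value at most $v/20$ for all $d$ simultaneously.

If $v=0$, it follows that $\nu$ is constant on $\{\omega_d\}$. If $v>0$, then $\nu$ is constant there unless
$$\Big|\theta^\nu(b)+\sum_i\Phi^{\nu,i}(\tau_i)\Big|\le v/20 .$$
When $v>0$ we have $G^{\nu,i}(v)=R/L^2$ for some $i$. Condition on $b$ and on all $\tau_k$ with $k\ne i$. By regularity, the displayed event has probability at most $\delta$.

The expected number of nonconstant second-layer neurons is therefore at most $(\delta+O(1/L))s\le2\delta s$. Some outcome satisfies part 3. ∎

*Proof of Theorem 1.* Put $s_*=\lfloor m\delta^{-1/3}\rfloor\le Lm$ and $s'=\lfloor2\delta s_*\rfloor$. For these sizes, the bound in part 2 of Lemma 2 has logarithm $O(\delta^{1/3}m^2\log L)=o(N)$. There are $2^N$ tables, so some table $g$ is not among those counted.

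Suppose a network with three hidden layers and size at most $s_*$ equals $f_g$ almost everywhere. Take the points of Proposition 2. Both the network and $f_g$ are constant near $\omega_d$, so the network outputs $g(d)$ there. It thus encodes $g$ with at most $s'$ nonconstant second-layer neurons, a contradiction. Together with Lemma 5, this gives
$$\mathrm{size}_4(f_g)\le Cm,\qquad\mathrm{size}_3^\mu(f_g)\ge m\,e^{\sqrt{\log L}/3000},$$
where $C$ is absolute.

Given $s$, take the largest $L$ with $CL^{2r+8}\le s$. Then $m=\Theta(s)$ and $\log L=\Theta(\log s)$, which proves the theorem for $n=n_0$. For $n>n_0$, add unused coordinates. By Fubini's theorem, a network that is correct almost everywhere is correct almost everywhere on some slice parallel to $\mathbb R^{n_0}$. ∎

### Proof of Theorem 2

Now let $t=n/2$, and write the input as $t$ pairs $(x_i,y_i)\in\mathbb R^2$. Apply Lemma 1 with
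$$D_{i,e}=\mathbf 1[x_i>(e-1)y_i]-\mathbf 1[x_i>ey_i].$$
This gives a network with three hidden layers and $t(L+1)+3L^{t/2}$ neurons. It computes a $\{0,1\}$-valued function $f$ that equals $g(d)$ on the open cone
$$C_d=\{(d_i-1)y_i<x_i<d_iy_i\text{ for all }i\}.$$

Suppose a network with two hidden layers equals $f$ almost everywhere. Split each first-layer weight vector into blocks $c_1,\dots,c_t\in\mathbb R^2$. Choose $\eta_e\in\{(e-1)y<x<ey\}$ orthogonal to none of the nonzero blocks, and put $\omega_d=(\varepsilon\eta_{d_1},\dots,\varepsilon^t\eta_{d_t})\in C_d$.

For small $\varepsilon$, a nonconstant first-layer preactivation at $\omega_d$ has the sign of its bias if the bias is nonzero. Otherwise it has the sign of $\langle c_i,\eta_{d_i}\rangle$, where $c_i$ is its first nonzero block. So the network is constant near each $\omega_d$ and encodes $g$.

By part 1 of Lemma 2, some table forces size $\Omega_n(L^{t-1}/\log L)$. Taking $L=\Theta_n(s^{4/n})$ finishes the proof. ∎

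## 5. Shortcut linear threshold NNs

*Proof of Theorem 3.* Return to the construction and the table $g$ from the proof of Theorem 1. For each $j$, form an ordered list $\mathcal L_j$ of $2tL+2$ affine functions. It contains $z-j$ and $j+1-z$, and for each $(i,e)$ two functions whose joint positivity expresses $x_i(u_j)\in\Omega_e$. Let $\mathcal L_{j,d}$ be the sublist that defines $P_{j,d}$, and put
$$F_g=\sum_{j,d}g(d)\max\Big\{0,\min_{\lambda\in\mathcal L_{j,d}}\lambda\Big\}.$$
This function is continuous and piecewise linear. It is positive where $f_g=1$ and zero elsewhere.

*Upper bound.* Call a member of $\mathcal L_j$ *relevant* at an input if $j<z<j+1$ and, in case it belongs to a pair $(i,e)$, also $x_i(u_j)\in\Omega_e$. Say that $\lambda'$ *beats* $\lambda$ if its value is smaller, or if the values are equal and $\lambda'$ comes earlier in the list.

Run the following in parallel with the network of Lemma 5, copying bits forward when needed.

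- Layer 1 computes all signs and all pairwise comparisons within each list.
- Layer 2 determines which members are relevant.
- Layer 3 tests, for each ordered pair in a list, whether $\lambda'$ is relevant and beats $\lambda$.
- Layer 4 tests, for each $\lambda$, whether it is relevant and no relevant member of its list beats it.

The value of $f_g$ is a sum of fourth-layer outputs. So layer 5 can compute the conjunction $o_\lambda$ of the last test with $f_g=1$. On $P_{j,d}$ the relevant members are exactly those of $\mathcal L_{j,d}$. Hence $F_g=\sum_\lambda\lambda\,o_\lambda$ everywhere, and this is a shortcut output. The size is $O(L^2|U|+m)=O(m)$.

*Lower bound.* Suppose a shortcut NN with three hidden layers and size at most $s_*$ computes $F_g$. Proposition 2 concerns only the hidden layers, so it applies. Near $\omega_d$, the network computes the affine function $\sum_ko_k(\omega_d)A_k$. This function is identically zero if and only if $g(d)=0$.

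Choose an input $\omega^*$ at which none of the nonzero functions in this finite family vanishes. Then $\sum_kA_k(\omega^*)\,o_k(\omega_d)=0$ exactly when $g(d)=0$. The network therefore encodes $g$ with at most $s'$ nonconstant second-layer neurons, contrary to the choice of $g$.

Choose $L$ from $s$ as before, decreasing $c$ if necessary. For $n>n_0$, add unused coordinates. ∎

## 6. Discussions and open questions

### 6.1. Two versus three hidden layers in growing dimension

The authors of [8] also ask for an exponential gap between two and three hidden layers as $n$ grows. We do not settle this unconditionally, but the proof of Theorem 2 reduces it to a Boolean lower bound.

Take $L=2$ there. If a function equals $g(d)$ on each cone $C_d$ and is computed by $s$ neurons in two hidden layers, then $g$ is a real linear combination of at most $s+1$ Boolean threshold functions. When $g$ is a disjunction of conjunctions of disjoint pairs of bits, three hidden layers with $O(n)$ neurons compute such a function. Tomar [15, Theorem D] shows that this $g$ needs $2^{\Omega(n)}$ threshold functions, assuming his Hypothesis F, a statement from a preprint on the asymptotic spectrum of tensors. Under that hypothesis the exponential gap follows. Theorems 1–3 do not use it.

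### 6.2. Open questions

In fixed dimension the gaps are at most polynomial, because $s$ hyperplanes create $O(s^n)$ cells. The factor in Theorem 1 exceeds every power of $\log s$, but it is $s^{o(1)}$. Can it be improved to $s^c$? A bound $\delta=L^{-c}$ in Proposition 1 would suffice. Walks with limited independence can behave very differently from independent ones [2], so this may require more than moment estimates.

Our dimension $n_0$ is enormous, and the table $g$ is obtained by counting. We do not know whether the conjectures of [8] hold in the plane, or whether four hidden layers can replace five in Theorem 3. We also do not know whether some fixed depth $k\ge4$ is optimal up to a constant factor in each dimension. Our restriction simplifies only the second hidden layer, and this does not suffice for a lower bound against four hidden layers.
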